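\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\Ex}{\mathbb{E}}

\title{A Short Proof of the Formulas for the Extreme Shapley Values\\
in Weighted Voting Games with Random Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a weighted voting game whose $n$ weights are independent copies of a
non-negative random variable $X$ with density at most $Ce^{-\lambda t}$. Under
two further regularity assumptions, Filmus, Oren and Soundararajan found the
expected largest and smallest Shapley values up to an error exponentially small
in $n^{1/4}$, for quotas not too close to $0$ or to $n\Ex[X]$. Their proof rests
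on a uniform renewal theorem, which they obtain by contour integration.

We give a short, elementary and self-contained proof. The error satisfies two
telescoping convolution identities, and a linear combination of the two is a
contraction. The argument needs neither regularity assumption, and it gives both
formulas for all quotas between $n^{1/4}$ and $(n-n^{2/3})\Ex[X]$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a weighted voting game, a proposal passes when the total weight of its
supporters reaches a quota $Q$. Suppose that the agents declare their support
one at a time, in uniformly random order. The Shapley value of an agent is the
probability that it is the one who brings the total to the quota
\citep{SS54}. For fixed weights, this is an erratic function of $Q$.

\citet{FOS16} showed that randomness in the weights removes almost all of this
dependence. They draw the weights independently from a sufficiently regular
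density with exponential decay. Over a wide range of quotas, the expected Shapley
values of the heaviest and the lightest agent are then given, up to a very small
error, by formulas in which $Q$ does not appear.

The formulas are easy to guess. Given that the extreme agent has weight $x$, the
other weights are the steps of a random walk, and the agent is pivotal if it
arrives while the walk is in $[Q-x,Q)$. A walk with mean step $\mu$ should visit
this interval about $x/\mu$ times. The difficulty is to prove this with an
exponentially small error, for a walk which has only finitely many steps and
whose step distribution varies with $x$. The original proof takes twelve lemmas.
It passes to an infinite walk by truncation and Bernstein's inequality, writes
the renewal function as a contour integral, finds a uniform zero-free strip for
the denominator, and shifts the contour.

We work with the finite walk directly. Let $\Delta(t)$ be the expected number of
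visits to $[t-x,t)$, minus $x/\mu$. Let $g$ be the density of a step and let $T$
be its tail function. For every fixed $k$, two telescoping sums show that
\[
 \Delta\approx g^{*k}*\Delta
 \qquad\text{and}\qquad
 0\approx T*\Delta ,
\]
up to terms coming from the two ends of the walk. The first relation does not
force $\Delta$ to be small, because $g^{*k}$ has mass $1$. However, the second
relation allows us to subtract from $g^{*k}$ any multiple of a translate of $T$.
For large $k$, a small multiple of a suitable translate lies mostly underneath
$g^{*k}$, and so the difference has $L^1$ norm less than $1$. The required
estimate follows by taking a weighted supremum. No transform, coupling or renewal
theorem is used.

\paragraph{Structure of the paper}
Section~\ref{sec:related} describes earlier work and the ideas we take from it,
and Section~\ref{sec:defs} fixes notation. Theorem~\ref{thm:main} is stated in
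Section~\ref{sec:main}. In Section~\ref{sec:proof} we deduce it from an estimate
for finite walks (Proposition~\ref{pro:walk}), and in Section~\ref{sec:walk} we
prove that estimate. Section~\ref{sec:conclusions} concludes.

\section{Related Work}\label{sec:related}

The link between Shapley values and renewal theory appears in \citet{Ney82},
who treats fixed weights. For i.i.d.\ weights it was drawn by \citet{OFZB14} and
developed by \citet{FOS16}. The two formulas in Theorem~\ref{thm:main} and the
conditioning step (Lemma~\ref{lem:formula}, reproved below) come from the latter
paper, whose proof of the theorem is the only earlier one we know. Weights drawn
uniformly from the simplex are studied by \citet{JT14} and \citet{BKSSZ19}.

For a single spread-out step distribution with an exponential moment, exponential
convergence in the renewal theorem is classical; see \citet{Sto65} and
\citet[Chapter~VII]{Asm03}. \citet{BG07} give renewal estimates which are uniform
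over distributions with a common absolutely continuous component and uniformly
controlled moments. \citet{BCF15} give explicit exponential bounds in terms of a
uniform component and exponential moments. Their result offers an alternative to
the contour integral, but its proof needs a two-stage coupling, a Lyapunov
function and an estimate for sums of a random number of dependent terms.
\citet{Gab18} has a short argument based on Doeblin's condition. It assumes a
bounded hazard rate, which rules out bounded steps, and the steps are always
bounded once we condition on the largest weight.

Several of our ingredients are known. The identity for $T*\Delta$ is a finite
form of the fact that a renewal process with delay density $T/\mu$ is stationary,
and convolving a density with itself is the usual way to obtain a uniform
component \citep[see][]{Asm03}. The closest precedent for the contraction is in
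age-structured population dynamics, where exponential decay is proved by
subtracting a multiple of a conserved quantity from a birth kernel which
dominates it pointwise; see \citet[Chapter~3]{Per07} and the related work of
\citet{GP06}. In our notation this condition reads $g\ge cT$, and it fails
whenever the steps are bounded away from $0$. What we add are two observations.
First, it is enough to dominate most of the mass of a translate of $T$, and some
convolution power of $g$ always does so. Second, the weight in the supremum can
be chosen to absorb the effect of stopping the walk.

\section{Definitions}\label{sec:defs}

\paragraph{General notation}
We follow the notation of \citet{FOS16}. Thus $X_{\le x}$ and $X_{\ge x}$ denote
$X$ conditioned on $X\le x$ and on $X\ge x$, while $X^n_{\max}$ and $X^n_{\min}$
denote the maximum and the minimum of $n$ independent copies of $X$. Densities of
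non-negative random variables are extended by zero to the negative axis. We write
$(u*v)(t)=\int_{\mathbb R}u(s)v(t-s)\,ds$, and $u^{*k}$ for the convolution of
$k$ copies of $u$.

\paragraph{Weighted voting games}
Agents $1,\dots,n$ have weights $x_1,\dots,x_n$, which are independent copies of
a non-negative random variable $X$ with a density. Fix a quota $Q>0$. Agent $i$
is \emph{pivotal} in an ordering of the agents if the total weight of its
predecessors lies in $[Q-x_i,Q)$. Given the weights, its \emph{Shapley value} is
the probability that it is pivotal in a uniformly random ordering. The weights
are almost surely distinct, and we write $\varphi_{\max}(Q)$ and
$\varphi_{\min}(Q)$ for the Shapley values of the heaviest and the lightest
agent.

\section{Main result and applications}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose that $X\ge0$ has a density $f$ with $f(t)\le Ce^{-\lambda t}$, where
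$C,\lambda>0$. Define $R_{\max}$ and $R_{\min}$ by
\begin{align*}
 \Ex[\varphi_{\max}(Q)]
 &=\frac1n\Ex_{x\sim X^n_{\max}}\left[\frac{x}{\Ex[X_{\le x}]}\right]+R_{\max},\\
 \Ex[\varphi_{\min}(Q)]
 &=\frac1n\Ex_{x\sim X^n_{\min}}\left[\frac{x}{\Ex[X_{\ge x}]}\right]+R_{\min}.
\end{align*}
There are $\gamma>0$ and $\xi\in(0,1)$ such that for all $n\ge2$ and
$R\in\{R_{\max},R_{\min}\}$:
\begin{itemize}
\item[(a)] $|R|=O\big(e^{-\gamma Q}+\Pr[x_1+\dots+x_n<Q]+n2^{-n}\big)$ for every
 $Q>0$;
\item[(b)] $|R|=O(\xi^{n^{1/4}})$ for every
 $Q\in[n^{1/4},(n-n^{2/3})\Ex[X]]$.
\end{itemize}
The numbers $\gamma,\xi$ and the implied constants depend only on the
distribution of $X$.
\end{theorem}

Part~(b) contains Theorem~1 of \citet{FOS16}. That theorem also assumes that $f$
is piecewise differentiable and monotone, and that $x=O(\Ex[X_{\le x}])$ near the
bottom of the support. Its range of quotas for $\varphi_{\min}$ is the same as
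ours. Its range for $\varphi_{\max}$ is $[n^{1/4},(1-\epsilon)n\Ex[X]]$ for a
fixed $\epsilon>0$, which lies inside ours once
$n\ge\epsilon^{-3}$.\footnote{The upper endpoint is printed there as
$(1-\epsilon)\Ex[X]$. The proof and the applications show that the factor $n$ is
intended.}

For example, if $X$ is uniform on $[0,1]$ then $\Ex[X_{\le x}]=x/2$ and
$\Ex[X_{\ge x}]=(1+x)/2$, so the two main terms are
\[
 \frac2n\qquad\text{and}\qquad\int_0^1(1-x)^{n-1}\frac{2x}{1+x}\,dx .
\]
\citet{FOS16} evaluate the main terms for all uniform distributions and for the
exponential distribution. By part~(b), their estimates for $\varphi_{\max}$ in
these cases remain valid up to $Q=(n-n^{2/3})\Ex[X]$.

\section{Proving Theorem~\ref{thm:main}}\label{sec:proof}

We treat the two agents together, and call the one under consideration
\emph{extreme}. For $x\ge0$, let $A_x=[0,x]$ in the case of the heaviest agent,
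and $A_x=[x,\infty)$ in the case of the lightest. Put $p(x)=\Pr[X\in A_x]$. All
integrals over $x$ below are restricted to $p(x)>0$. Conditioned on $X\in A_x$,
the variable $X$ has density
\[
 g_x=\frac{f\,\mathbf 1_{A_x}}{p(x)} .
\]
Let $\mu_x$ be the mean of $g_x$, and let $S^x_j$ be a sum of $j$ independent
samples from $g_x$, with $S^x_0=0$.

\begin{lemma}\label{lem:formula}
The expected Shapley value of the extreme agent is
\[
 \int f(x)\,p(x)^{n-1}\sum_{j=0}^{n-1}\Pr\big[S^x_j\in[Q-x,Q)\big]\,dx .
\]
\end{lemma}
\begin{proof}
The weights are i.i.d., so we may replace the random ordering by the ordering
$1,\dots,n$. Given $x_{j+1}=x$, agent $j+1$ is extreme when all other weights lie
in $A_x$, which has probability $p(x)^{n-1}$. Conditioned on this event, the
other weights are independent with density $g_x$, so the total weight of the
predecessors of agent $j+1$ is distributed as $S^x_j$. Now integrate over $x$
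and sum over $j$.
\end{proof}

\subsection{Estimating the formula}

The sum in Lemma~\ref{lem:formula} is estimated by the following proposition,
which is proved in Section~\ref{sec:walk}.

\begin{proposition}\label{pro:walk}
Let $D,\lambda>0$, and let $f_0\ge0$ be a measurable function on $[0,\infty)$
with positive integral. There are $B,\gamma>0$, depending only on
$f_0,D,\lambda$, with the following property. Let $g$ be a probability density on
$[0,\infty)$ such that
\[
 f_0(t)\le g(t)\le De^{-\lambda t}\qquad(t\ge0).
\]
Let $\mu$ be its mean, and let $0=S_0\le S_1\le\cdots$ be the partial sums of
independent samples from $g$. Then for all $n\ge1$, $x\ge0$ and $Q\in\mathbb R$,
\[
 \left|\sum_{j=0}^{n-1}\Pr\big[S_j\in[Q-x,Q)\big]-\frac x\mu\right|
 \le Be^{\lambda x/2}\big(e^{-\gamma Q}+\Pr[S_n<Q]\big).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The extreme weight has density $nf(x)p(x)^{n-1}$, so the main term in the theorem
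is $\int f(x)p(x)^{n-1}(x/\mu_x)\,dx$. By Lemma~\ref{lem:formula},
\begin{equation}\label{eq:R}
 |R|\le\int f(x)\,p(x)^{n-1}|\Delta_x|\,dx,
 \qquad\text{where}\quad
 \Delta_x=\sum_{j=0}^{n-1}\Pr\big[S^x_j\in[Q-x,Q)\big]-\frac{x}{\mu_x}.
\end{equation}

Suppose first that $p(x)\ge1/2$. Since $p$ is continuous, we can fix $m$ with
$p(m)=1/3$. The sets $A_x$ are nested, so $A_x\supseteq A_m$, and hence
$f(t)\mathbf 1_{A_m}(t)\le g_x(t)\le2Ce^{-\lambda t}$. Thus
Proposition~\ref{pro:walk} applies to $g_x$, with $B$ and $\gamma$ independent of
$x$. Moreover,
\[
 p(x)^{n-1}\Pr[S^x_n<Q]
 =\frac{\Pr[x_1,\dots,x_n\in A_x\text{ and }x_1+\dots+x_n<Q]}{p(x)}
 \le2\Pr[x_1+\dots+x_n<Q].
\]
As $\int f(x)e^{\lambda x/2}\,dx<\infty$, these values of $x$ contribute
$O(e^{-\gamma Q}+\Pr[x_1+\dots+x_n<Q])$ to~\eqref{eq:R}.

Suppose next that $p(x)<1/2$. Since $g_x\le C/p(x)$, at least half of the mass of
$g_x$ lies above $p(x)/(2C)$, and so $\mu_x\ge p(x)/(4C)$. For $n\ge2$ this gives
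\[
 p(x)^{n-1}|\Delta_x|\le p(x)^{n-1}\Big(n+\frac{4Cx}{p(x)}\Big)
 \le2^{2-n}(n+4Cx).
\]
These values of $x$ therefore contribute $O(n2^{-n})$, which proves~(a).

For~(b) we use the standard lower tail bound for sums of non-negative variables
\citep[e.g.,][]{Mau03}. Let $Q\le(n-n^{2/3})\Ex[X]$ and $\theta>0$. Since
$e^{-y}\le1-y+y^2/2$ for $y\ge0$, Markov's inequality gives
\[
 \Pr[x_1+\dots+x_n<Q]\le e^{\theta Q}\Ex[e^{-\theta X}]^n
 \le\exp\big(-\theta n^{2/3}\Ex[X]+\tfrac12n\theta^2\Ex[X^2]\big).
\]
For $\theta=n^{-1/3}\Ex[X]/\Ex[X^2]$, the exponent is
$-n^{1/3}\Ex[X]^2/(2\Ex[X^2])$. If also $Q\ge n^{1/4}$, then all three terms
in~(a) are $O(\xi^{n^{1/4}})$ for a suitable $\xi<1$.
\end{proof}

\section{Proving Proposition~\ref{pro:walk}}\label{sec:walk}

In this section, constants depend only on $f_0,D,\lambda$. Let $T(s)=\Pr[S_1>s]$
for $s\ge0$, and $T(s)=0$ for $s<0$. Then
\[
 0\le T(s)\le\min\Big(1,\frac D\lambda e^{-\lambda s}\Big),
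 \qquad
 \int T=\mu\ge\mu_0:=\int_0^\infty tf_0(t)\,dt>0 .
\]
We first construct the contracting kernel.

\begin{lemma}\label{lem:kernel}
There are constants $k\in\mathbb N$, $a,c>0$, $\gamma\in(0,\lambda/4]$ and
$\rho<1$ such that the function $K(s)=g^{*k}(s)-cT(s-a)$, which vanishes for
$s<0$, satisfies
\[
 \int_0^\infty|K(s)|e^{\gamma s}\,ds\le\rho .
\]
\end{lemma}
\begin{proof}
Choose a constant $L>0$ such that $\int_L^\infty T\le\mu_0/4$. The function
$f_0*f_0$ is continuous, because $f_0\in L^2$, and it has positive integral.
Hence it is positive on some interval $(\alpha,\beta)$ with $0<\alpha<\beta$. By
induction on $r$, the function $f_0^{*2r}$ is continuous and is positive on
$(r\alpha,r\beta)$. Take $r$ so large that this interval contains a closed
interval $[a,a+L]$. Put $k=2r$, and let $c>0$ be the minimum of $f_0^{*k}$ on
$[a,a+L]$.

Since $g^{*k}\ge f_0^{*k}$ and $T\le1$, we have $K(s)\ge0$ for all $s\le a+L$.
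For larger $s$ we have $K(s)\ge-cT(s-a)$. Therefore
\[
 \int|K|=\int K+2\int\max(-K,0)
 \le1-c\mu+2c\int_L^\infty T\le1-\frac{c\mu_0}2 .
\]
It remains to insert the factor $e^{\gamma s}$. For $0<\gamma\le\lambda/4$,
convexity gives $e^{\gamma s}\le1+(4\gamma/\lambda)e^{\lambda s/4}$. Also,
\[
 \int|K(s)|e^{\lambda s/4}\,ds
 \le\Ex[e^{\lambda S_1/4}]^k+ce^{\lambda a/4}\int T(s)e^{\lambda s/4}\,ds ,
\]
which is bounded by a constant. So the lemma holds with $\rho=1-c\mu_0/4$ and a
small enough constant~$\gamma$.
\end{proof}

Now fix $n$ and $x$, and define for all $t\in\mathbb R$
\[
 u_j(t)=\Pr\big[S_j\in[t-x,t)\big],\qquad
 \Delta(t)=\sum_{j=0}^{n-1}u_j(t)-\frac x\mu,\qquad
 W(t)=e^{-\gamma t}+\Pr[S_n<t].
\]
Our goal is to show that $|\Delta|\le Be^{\lambda x/2}W$. The two telescoping
sums give a bound of this form for $\Delta-K*\Delta$.

\begin{lemma}\label{lem:telescope}
There is a constant $B_0$ such that
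$|\Delta(t)-(K*\Delta)(t)|\le B_0e^{\lambda x/2}W(t)$ for all $t\in\mathbb R$.
\end{lemma}
\begin{proof}
Convolution with $g^{*k}$ fixes constant functions and sends $u_j$ to $u_{j+k}$.
Hence $\Delta-g^{*k}*\Delta=\sum_{j=0}^{k-1}(u_j-u_{n+j})$. Since the walk is
non-decreasing, this gives
\begin{equation}\label{eq:first}
 |\Delta(t)-(g^{*k}*\Delta)(t)|\le k\big(\Pr[S_k+x\ge t]+\Pr[S_n<t]\big).
\end{equation}

Next, Fubini's theorem and the substitution $v=S_j+s$ show that
\[
 (T*u_j)(t)=\Ex\int T(s)\,\mathbf 1_{[t-x,t)}(S_j+s)\,ds
 =\int_{t-x}^t\Ex[T(v-S_j)]\,dv
 =\int_{t-x}^t\Pr[S_j\le v<S_{j+1}]\,dv .
\]
Summing over $0\le j<n$ and subtracting $T*(x/\mu)=x$, we obtain
\[
 (T*\Delta)(t)=-\int_{t-x}^t\Pr\big[v\notin[0,S_n)\big]\,dv .
\]
We apply this at the point $t-a$. Inside the range of integration, $v<0$ implies
$t<a+x$, and $v\ge S_n$ implies $S_n<t$. Thus
\begin{equation}\label{eq:second}
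 |(T*\Delta)(t-a)|\le x\big(\mathbf 1_{t<a+x}+\Pr[S_n<t]\big).
\end{equation}

Adding $c$ times~\eqref{eq:second} to~\eqref{eq:first}, and then using Markov's
inequality, we get
\begin{align*}
 |\Delta(t)-(K*\Delta)(t)|
 &\le(k+cx)\big(\Pr[S_k+a+x\ge t]+\Pr[S_n<t]\big)\\
 &\le(k+cx)\Ex[e^{\gamma(S_k+a+x)}]\,W(t).
\end{align*}
Since $\gamma\le\lambda/4$, the coefficient of $W(t)$ is at most a constant times
$e^{\lambda x/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:walk}]
Let $M=\sup_{t\in\mathbb R}|\Delta(t)|/W(t)$. The function $\Delta$ is bounded,
and $W$ is bounded away from zero because $W(t)\ge e^{-\gamma t}$ and $W(t)\to1$
as $t\to\infty$. Hence $M$ is finite. For $s\ge0$ we have
$W(t-s)\le e^{\gamma s}W(t)$, so Lemma~\ref{lem:kernel} gives
\[
 |(K*\Delta)(t)|\le M\int_0^\infty|K(s)|\,W(t-s)\,ds\le\rho MW(t).
\]
By Lemma~\ref{lem:telescope}, it follows that $M\le\rho M+B_0e^{\lambda x/2}$.
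This is the proposition, with $B=B_0/(1-\rho)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For i.i.d.\ weights with density at most $Ce^{-\lambda t}$, the formulas of
\citet{FOS16} follow from a conditioning step, one contraction estimate and one
Chernoff bound. The proof also accounts for the range of quotas. At the lower
end, the walk needs some distance to forget its starting point, which costs
$e^{-\gamma Q}$. At the upper end, the cost is of the order of the probability
that even the coalition of all agents is losing.

Proposition~\ref{pro:walk} is uniform over densities with a common exponential
upper bound and a common non-zero lower bound, which is all that the theorem
requires. The renewal theorem of \citet{FOS16} is uniform over a different class,
and we do not address their conjectured strengthening of it. Nor do we address
their conjectures on normalized weights and on agents of intermediate rank. In
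those two settings the steps of the conditioned walk are dependent, and it would
be interesting to know whether the two telescoping identities have usable
substitutes there.

\end{document}
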